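# TaylorBoN: Best-of-$n$ Converges Geometrically If and Only If the Alignment Target Is Analytic

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential-noise Best-of-$n$ (ExpBoN; Liu, Wan, and Gündüz 2026) converges geometrically to one alignment target, the exponential tilt of the reference model. We determine which other targets can be reached this fast by selecting one of $n$ candidates. For targets with density bounded away from zero, three properties are equivalent, with constants independent of the number of possible responses: geometric convergence, exact sampling with an exponentially decaying stopping time, and analytic dependence on the reference distribution.

The proof gives one rule, TaylorBoN, for all such targets. If the target has radius of analyticity $\delta$ and density ratio at most $M$, the error decays as $\exp(-c\,\delta^2n/M)$. This exponent is optimal up to a universal constant, and the rule evaluates the target on only a constant expected number of reweightings of the candidate pool. On a fixed alphabet we also find the exact minimax exponent of every positive target. As applications, we classify the analytic $f$-divergence regularizers that allow geometric convergence, and we obtain geometric convergence under a hard KL budget.

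## 1 Introduction

Test-time alignment leaves a language model unchanged and controls which of its responses is shown. Best-of-$n$ (BoN) sampling (Stiennon et al. 2020) and its variants draw $n$ responses from a reference distribution $P$ and select one. The aim is to imitate a *target* $\Phi(P)$, the solution of an alignment problem that cannot be solved directly because $P$ is accessible only through samples.

The best understood target is the exponential tilt, which maximizes KL-regularized reward. Soft BoN (SBoN; Verdun et al. 2025) approaches it at a polynomial rate. Liu, Wan, and Gündüz (2026) showed that exponential noise gives a geometric rate, an exact finite-$n$ decomposition, and an early-exit implementation. Shin, Pang, and Jun (2026) studied the same rule under the name uniform race and showed that it attains, without tuning, the rejection-sampling guarantees originating in Block and Polyanskiy (2023). These rates do not depend on the number of possible responses, which is essential for language models.

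The proofs use a special feature of the tilt: the relative weight of two responses does not depend on $P$. Many alignment targets lack it. Examples are $\chi^2$ and mixed regularization (Huang et al. 2025a,b), rewards defined by comparison with other responses (Azar et al. 2024; Jinnai et al. 2025), and reward maximization under a KL *constraint*, where the temperature depends on $P$. This raises the question of which targets can be reached geometrically fast, and at what rate.

In this paper we show that the answer is governed by analyticity. ExpBoN turns out to be an unbiased estimate of a Taylor polynomial of the tilt. After a change of expansion point, the same construction works for every analytic target, and no rule works for any other. Our contributions are the following.

- We introduce TaylorBoN and prove an alphabet-free geometric rate for every analytic target, together with an exact decomposition and an exact early-exit sampler (Theorems 3.1 and 3.2).
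- We prove an alphabet-free converse, which completes the characterization (Theorems 3.3 and 3.4).
- We compute the exact minimax exponent on every fixed alphabet and show that the rate of TaylorBoN has the optimal order (Theorem 3.5 and Proposition 3.6).
- We apply the theory to general regularizers and to KL budgets (Section 4).

The closest earlier result concerns Bernoulli factories (Keane and O'Brien 1994). Nacu and Peres (2005) proved that, on a closed interval, an $f(p)$-coin with $0<f<1$ can be simulated from $p$-coins with exponential tails if $f$ is real analytic, and that analyticity in the interior is necessary. Our characterization is a quantitative, dimension-free counterpart. We borrow their use of analytic continuation and of monotone envelopes, the latter in the reverse-martingale form of Łatuszyński et al. (2011). Work in several variables addresses rational maps (Morina et al. 2022) and the existence of factories (Paes Leme and Schneider 2022).

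Taylor corrections are also a classical way to reduce bias (see Jiao and Han 2020; Koltchinskii and Li 2023), and Cui and Liu (2025) debias plug-in posterior sampling to order $n^{-k}$ for any fixed $k$. Here the order must grow linearly with $n$ while the weights stay nonnegative. Moreover, the empirical distribution may remain at total variation distance almost $1$ from $P$, so the expansion cannot be justified by its proximity to $P$.

## 2 BoN with Taylor Weights

Let $\mathcal X$ be a finite set of at least two responses and $\Delta$ its probability simplex. Write $\mathbf 1_x$ for the point mass at $x$ and $\mu(g)=\sum_x\mu(x)g(x)$. A **target** is a map $\Phi:\Delta\to\Delta$ of the form
$$\Phi(P)(x)=\phi(x,P)\,P(x),$$
with each $\phi(x,\cdot)$ continuous and nonnegative. It is *positive* if $\phi>0$ everywhere. A **selection rule** knows $\Phi$ but not $P$. It observes $X_1,\dots,X_n$ drawn i.i.d. from $P$ and returns one of them, possibly at random. The coverage coefficients are
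$$M(P)=\max_{x:P(x)>0}\phi(x,P)\ge1,\qquad \overline M=\sup_PM(P).$$

We measure a perturbation of $P$ by the mass the target would assign to it. Let $\mathcal H=\{\mu\in\mathbb C^{\mathcal X}:\sum_x\mu(x)=1\}$ and
$$\|\nu\|_P=\sum_x\phi(x,P)|\nu(x)|,\qquad \mathbb B_P(\rho)=\{\mu\in\mathcal H:\|\mu-P\|_P\le\rho\}.$$

**Definition 2.1.** Let $0<\delta\le1$. A target is *$\delta$-analytic at $P$* if, for every $x$, we have $\phi(x,P)>0$ and $\phi(x,\cdot)$ extends from $\mathbb B_P(\delta)\cap\Delta$ to a holomorphic function near $\mathbb B_P(\delta)$ with
$$|\phi(x,\mu)-\phi(x,P)|\le\tfrac12\phi(x,P)\quad\text{on }\mathbb B_P(\delta).$$
It is *$\delta$-analytic* if this holds at every $P\in\Delta$.

For the tilt with reward $r$ and temperature $\lambda$, we have $\phi(x,\mu)=e^{r(x)/\lambda}/\mu(e^{r/\lambda})$. Hence $\phi(x,\mu)/\phi(x,P)=1/(1+z)$ with $|z|\le\|\mu-P\|_P$. The tilt is therefore $\frac13$-analytic for every $r$ and $\lambda$.

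Let $T_P^kF$ be the degree-$k$ Taylor polynomial of $F$ at $P$. For $S\subseteq[n]$ and a polynomial $p$ on $\mathcal H$ of degree at most $|S|$, let $U_S[p]$ be its **U-statistic**, the unique symmetric function of $(X_i)_{i\in S}$ with mean $p(P)$ for all $P$. It exists and is unique because the multinomial probabilities form a basis of these polynomials. We abbreviate $U_{[n]\setminus\{i\}}$ to $U_{-i}$. For a fixed sample, $U_S$ is a linear functional, so we may also apply it to polynomials chosen after seeing the sample.

Both soft versions of BoN can be written in this notation. Let $\hat P_n$ be the empirical distribution of the pool. SBoN selects index $i$ with probability $\frac1nU_{-i}[T^0_{\hat P_n}\phi(X_i,\cdot)]$.

For ExpBoN, let $X^\star$ be the best candidate and $a(x)=e^{(r(x)-r(X^\star))/\lambda}$. By its equivalence with permute-and-flip (McKenna and Sheldon 2020; Ding et al. 2021), ExpBoN selects $i$ with probability
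$$\frac{a(X_i)}n\sum_{j=0}^{n-1}\binom{n-1}{j}^{-1}\sum_{\substack{S\not\ni i\\|S|=j}}\prod_{l\in S}\big(1-a(X_l)\big)=\frac1nU_{-i}\Big[T^{n-1}_{\mathbf 1_{X^\star}}\phi(X_i,\cdot)\Big].$$
The equality holds because $\phi(x,\mu)=a(x)\sum_{j\ge0}(1-\mu(a))^j$ near $\mathbf 1_{X^\star}$.

A general target has no expansion point at which all terms are nonnegative. We instead keep the expansion point of SBoN and let the degree grow, as in ExpBoN.

> **Taylor Best-of-$n$ (TaylorBoN)**
>
> 1. Sample a pool $X_1,\dots,X_n$ from $P$ and form $\hat P_n$.
> 2. Compute the plug-in weights $w_i=\phi(X_i,\hat P_n)/n$ and $w=\max_iw_i$.
> 3. Set $k=\lfloor\kappa\delta^2/w\rfloor$ with $\kappa=10^{-7}$, and
> $$\pi_i=\frac1n\,U_{-i}\big[T^k_{\hat P_n}\phi(X_i,\cdot)\big].$$
> 4. Output $X_i$ with probability $\pi_i/\sum_l\pi_l$.

We show that $\frac78w_i\le\pi_i\le\frac98w_i$ on every pool, so the rule is well defined. It needs $\delta$ but no coverage bound. Its output law is denoted by $\widetilde P_n$. The value of $\kappa$ is chosen to keep the proofs short.

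## 3 Theoretic Guarantees

Throughout, $c_0,C_0>0$ and the constants in $O(\cdot)$ are universal. In particular, they do not depend on $|\mathcal X|$. All proofs are in the appendices.

### 3.1 Convergence and Exact Decomposition

**Theorem 3.1 (Geometric convergence).** *Let $\Phi$ be $\delta$-analytic. For every $P$ and $n$, with $M=M(P)$,*
$$\mathrm{TV}\big(\widetilde P_n,\Phi(P)\big)\le C_0\Big(\frac M{\delta^2}\Big)^3\exp\Big(-\frac{c_0\,\delta^2n}{M}\Big).$$
*The selection can be carried out by evaluating $\phi$ at $\hat P_n$ and, in expectation, at no more than $9/7$ further complex measures supported on the pool.*

Thus $O\big(\frac M{\delta^2}\log\frac{2M}{\delta\epsilon}\big)$ candidates give error $\epsilon$. For the tilt, Liu, Wan, and Gündüz (2026) prove the bound $(1-1/M)^n$. Theorem 3.1 gives an exponent of the same order for every target with a constant radius of analyticity.

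The proof never compares $\hat P_n$ with $P$ in norm. It shows that, on every pool, the TaylorBoN weights are within $2^{-k}$ of the average of their leave-one-out versions. Their expectations therefore barely change between $n$ and infinity. The same fact yields exact sampling.

**Theorem 3.2 (Exact decomposition and early exit).** *Let $\Phi$ be $\delta$-analytic and put $L=\overline M/\delta^2$. There are $n_0=O(L\log2L)$ and $\epsilon_n\le C_0Le^{-c_0n/L}$ such that the following hold for all $P$ and $n\ge n_0$.*

1. *For some distribution $Q_n$,*
$$\widetilde P_n=(1-2\epsilon_n)\,\Phi(P)+2\epsilon_nQ_n,$$
*and both KL divergences between $\widetilde P_n$ and $\Phi(P)$ are at most $2\epsilon_n^2$.*
2. *A sequential rule that does not know $P$ stops after $N$ candidates and returns one whose law is exactly $\Phi(P)$. It satisfies $\Pr(N>n)\le2\epsilon_n$ and $\mathbb EN=O(L\log2L)$.*

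By Wald's identity, any exact rule satisfies $\Phi(P)(x)\le P(x)\,\mathbb EN$. For constant $\delta$, the worst-case expected number of candidates is thus optimal up to a logarithm.

### 3.2 Analyticity Is Necessary

The relevant complex neighborhoods of the simplex are
$$\Omega_v=\{\mu\in\mathcal H:\|\mu\|_1<\cosh v\},\qquad v>0.$$
For $s\in[0,1]$, let
$$I(s)=\sup_{u\ge0}\,(su-\log\cosh u)=\tfrac{1+s}2\log(1+s)+\tfrac{1-s}2\log(1-s).$$
For $\gamma>0$, define $s_\gamma\in(0,1]$ by $I(s_\gamma)=\min\{\gamma,\log2\}$, and set
$$J(\gamma)=\gamma/s_\gamma .$$
The function $J$ extends to an increasing bijection of $[0,\infty]$. It satisfies $J(\gamma)\ge\sqrt{\gamma/2}$, with asymptotic equality as $\gamma\to0$.

**Theorem 3.3 (Converse).** *Let $\Phi$ be any target. Suppose that for every $n$ some selection rule has total variation error at most $Ce^{-\gamma n}$ for all $P$. Then each $\phi(x,\cdot)$ extends holomorphically to $\Omega_{J(\gamma)}$. For $v<J(\gamma)$, the extension is bounded on $\Omega_v$ by a constant depending only on $C,\gamma,v$.*

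Combining the two directions gives our main result.

**Theorem 3.4 (Characterization).** *Consider any family of targets, on alphabets of arbitrary sizes, with $\phi\ge a$ for a common $a>0$. The following are equivalent, where all constants are common to the family and uniform in $P$.*

1. *There are selection rules with total variation error at most $Ce^{-\gamma n}$, for some $C,\gamma>0$.*
2. *The targets are $\delta$-analytic for some $\delta>0$, and $\overline M$ is bounded.*
3. *There are exact sequential rules with $\Pr(N>n)\le C'e^{-\gamma'n}$, for some $C',\gamma'>0$.*

In particular, if any rule converges geometrically on such a family, then so does TaylorBoN.

### 3.3 The Optimal Exponent

On a fixed alphabet, the converse is sharp. Let $\mathrm{err}_n(\Phi)$ be the smallest total variation error, in the worst case over $P$, of a selection rule with $n$ candidates. Define
$$\gamma^\star(\Phi)=\liminf_{n\to\infty}-\tfrac1n\log\mathrm{err}_n(\Phi).$$
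Let $V(\Phi)$ be the supremum of those $v$ for which every $\phi(x,\cdot)$ extends holomorphically to $\Omega_v$. If there is no such $v$, set $V(\Phi)=0$.

**Theorem 3.5 (Exact minimax exponent).** *For every positive target,*
$$\gamma^\star(\Phi)=J^{-1}\big(V(\Phi)\big).$$

The best rate is thus determined by the singularity of smallest $\ell_1$ norm. It equals $V$ when $V\ge\log2$, and it is asymptotic to $2V^2$ as $V\to0$. Unlike TaylorBoN, the rules attaining it may need $n$ to be large in terms of $|\mathcal X|$.

**Proposition 3.6.** *For all $M\ge2$ and $0<\delta\le1/240$, there is a $\delta$-analytic target on two responses with $\overline M\le M$ and $\gamma^\star\le C_0\delta^2/M$.*

Hence the exponent in Theorems 3.1 and 3.2 is optimal jointly in $\delta$ and $M$, up to a universal constant.

**Numerical Example.** Consider the tilt with reward range $\Delta_r>0$, and let $W=e^{r/\lambda}$. Its singularities are the $\mu\in\mathcal H$ with $\mu(W)=0$. Subtracting the midpoint of the range of $W$ shows that such a $\mu$ has
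$$\|\mu\|_1\ge\frac{W_{\max}+W_{\min}}{W_{\max}-W_{\min}},$$
with equality for one supported on the two extreme responses. Hence $e^{-V}=\tanh(\Delta_r/4\lambda)$.

The bounds of Liu, Wan, and Gündüz (2026) show that the worst-case rate of ExpBoN is $1-e^{-\Delta_r/\lambda}$ per candidate. Their example has $\Delta_r=0.804$ and $\lambda=0.5$, where this rate is $0.800$ and the optimal rate is $0.382$. As $\Delta_r/\lambda\to\infty$, the ratio of the optimal exponent to that of ExpBoN tends to $8$.

## 4 TaylorBoN with Other Alignment Objectives

Let $r:\mathcal X\to[0,1]$. Some targets satisfy Definition 2.1 by inspection. For example, take
$$\phi(x,P)\propto\exp\Big(r(x)/\lambda+\sum_yu(x,y)P(y)\Big)$$
with a bounded kernel $u$, such as a similarity or a win probability. The exponent changes by at most $\|u\|_\infty\|\mu-P\|_1$, and $\phi$ is bounded above and below. So $\delta$ and $\overline M$ can be bounded in terms of $\lambda$ and $\|u\|_\infty$ alone, whatever the rank of $u$.

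We next change the regularizer. Let $f$ be continuous on $[0,\infty)$ and real analytic on $(0,\infty)$, with $f''>0$ and $f'(\infty)=\infty$. Define
$$\Phi_{f,\lambda}(P)=\arg\max_{Q\ll P}\ \big\{Q(r)-\lambda D_f(Q\Vert P)\big\}.$$

**Theorem 4.1 (Regularizers).**

1. *If $f'(0+)=-\infty$, then $\Phi_{f,\lambda}$ is $\delta$-analytic with $\overline M\le M$, where $\delta$ and $M$ depend only on $f$ and $\lambda$.*
2. *If $f'(0+)>-\infty$ and $1/\lambda>f'(1)-f'(0+)$, then $\gamma^\star(\Phi_{f,\lambda})=0$ already for two responses with rewards $0$ and $1$.*

The mixed $\chi^2$ and KL target of Huang et al. (2025b) can therefore be sampled exactly, with exponential tails. For the pure $\chi^2$ target of Huang et al. (2025a) at small $\lambda$, no selection rule converges geometrically uniformly in $P$.

Finally, consider the problem from which Liu, Wan, and Gündüz (2026) start: maximize $Q(r)$ subject to $D_{\mathrm{KL}}(Q\Vert P)\le\varepsilon$. The tilt at inverse temperature $b$ has divergence
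$$\mathrm{KL}_b(P)=b\,\frac{P(re^{br})}{P(e^{br})}-\log P(e^{br}).$$
If $\mathrm{KL}_b(P)=\varepsilon$ for some $b>0$, that tilt is the solution. ExpBoN needs this $b$ as an input, although it depends on the unknown $P$.

**Theorem 4.2 (KL budget).** *Fix $\varepsilon,B,\tau>0$. There are selection rules, and constants $C,\gamma>0$ depending only on $(\varepsilon,B,\tau)$, whose output is within $Ce^{-\gamma n}$ of the constrained optimum in total variation for every $P$ with $\mathrm{KL}_B(P)\ge\varepsilon+\tau$.*

## 5 Conclusion and Future Work

A positive alignment target can be reached geometrically fast by selection if and only if it is analytic in the reference distribution. TaylorBoN achieves this with an alphabet-free exponent of optimal order, and on a fixed alphabet the nearest singularity determines the best exponent exactly.

Three questions remain. First, our constants are far too conservative for deployment, and practical choices of the degree $k$ need experimental study. Second, Theorem 3.2 bounds the number of candidates used by the exact sampler but not its computation. Third, we do not know the exact exponent when the bound must hold uniformly over all alphabets.

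## References

Azar, M. G., et al. 2024. A general theoretical paradigm to understand learning from human preferences. *AISTATS*.

Baran, M. 1988. Siciak's extremal function of convex sets in $\mathbb C^N$. *Ann. Polon. Math.* 48.

Block, A.; and Polyanskiy, Y. 2023. The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658.

Cui, H.; and Liu, J. 2025. A black-box debiasing framework for conditional sampling. arXiv:2510.11071.

Ding, Z., et al. 2021. The permute-and-flip mechanism is identical to report-noisy-max with exponential noise. arXiv:2105.07260.

Huang, A.; Block, A.; Liu, Q.; Jiang, N.; Krishnamurthy, A.; and Foster, D. J. 2025a. Is Best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. arXiv:2503.21878.

Huang, A.; Zhan, W.; Xie, T.; Lee, J. D.; Sun, W.; Krishnamurthy, A.; and Foster, D. J. 2025b. Correcting the mythos of KL-regularization. *ICLR*.

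Jiao, J.; and Han, Y. 2020. Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inf. Theory* 66.

Jinnai, Y., et al. 2025. Regularized best-of-N sampling with minimum Bayes risk objective for language model alignment. *NAACL*.

Keane, M. S.; and O'Brien, G. L. 1994. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4.

Klimek, M. 1991. *Pluripotential Theory*. Oxford University Press.

Koltchinskii, V.; and Li, M. 2023. Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

Łatuszyński, K.; Kosmidis, I.; Papaspiliopoulos, O.; and Roberts, G. O. 2011. Simulating events of unknown probabilities via reverse time martingales. *Random Struct. Algorithms* 38.

Liu, Y.; Wan, S.; and Gündüz, D. 2026. ExpBoN: Exponential-noise best-of-$n$ for efficient test-time LLM alignment. arXiv:2609.21899.

McKenna, R.; and Sheldon, D. 2020. Permute-and-flip: A new mechanism for differentially private selection. *NeurIPS*.

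Morina, G.; Łatuszyński, K.; Nayar, P.; and Wendland, A. 2022. From the Bernoulli factory to a dice enterprise via perfect sampling of Markov chains. *Ann. Appl. Probab.* 32.

Nacu, Ş.; and Peres, Y. 2005. Fast simulation of new coins from old. *Ann. Appl. Probab.* 15.

Paes Leme, R.; and Schneider, J. 2022. Multiparameter Bernoulli factories. arXiv:2202.07216.

Shin, S.; Pang, J.; and Jun, K.-S. 2026. Uniform race: Parameter-free approximate rejection sampling. arXiv:2609.34639.

Siciak, J. 1962. On some extremal functions and their applications in the theory of analytic functions of several complex variables. *Trans. Amer. Math. Soc.* 105.

Stiennon, N., et al. 2020. Learning to summarize from human feedback. *NeurIPS*.

Verdun, C. M.; Oesterling, A.; Lakkaraju, H.; and Calmon, F. P. 2025. Soft best-of-$n$ sampling for model alignment. *ISIT*.

## Appendices

### A Proofs for Section 3.1

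Uniqueness of U-statistics gives, for $\deg p\le n-1$,
$$U_{[n]}[p]=\frac1n\sum_lU_{-l}[p],\qquad U_{[n]}\big[\mu\mapsto\mu(x)p(\mu)\big]=\frac1n\sum_{i:X_i=x}U_{-i}[p].\tag{1}$$

Suppose $\Phi$ is $\delta$-analytic at $P$. By Cauchy's estimate on complex lines, the Taylor term of $\phi(x,\cdot)$ of degree $j\ge1$ has modulus at most $\frac12\phi(x,P)(\|\mu-P\|_P/\delta)^j$. Hence, for $\theta<1$,
$$|T_P^k\phi(x,\mu)-\phi(x,\mu)|\le\frac{\theta^{k+1}}{2(1-\theta)}\,\phi(x,P)\quad\text{on }\mathbb B_P(\theta\delta).\tag{2}$$

Every ball centered in $\Delta$ meets $\Delta$ in a set with nonempty interior in the real hyperplane. The holomorphic extensions are therefore unique, have real Taylor coefficients, and satisfy $\sum_x\mu(x)\phi(x,\mu)=1$.

In the next two lemmas the pool is fixed and $\hat P=\hat P_n$. Note that $\sum_iw_i=1$, so $w\ge1/n$.

**Lemma A.1.** *Assume $\phi(\cdot,\hat P)>0$. Let $S$ be $[n]$ or $[n]\setminus\{i\}$, let $0<\rho\le1$, and let $d\ge1$ satisfy $dw\le(\rho/150)^2$. If $F$ is holomorphic near $\mathbb B_{\hat P}(\rho)$ and $|F|\le A$ on this ball, then*
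$$\big|U_S[T^d_{\hat P}F]-F(\hat P)\big|\le A\sum_{j=1}^d\Big(\frac{30\sqrt{jw}}\rho\Big)^j\le\frac A4 .$$
*For fixed $\rho$, the sum tends to $0$ as $w\to0$, uniformly over admissible $d$. Moreover, $U_S[T^d_{\hat P}F]-F(\hat P)$ is the mean of a random variable of modulus at most $A/4$ that uses at most one evaluation of $F$, at a measure supported on the pool.*

*Proof.* Let $v_l=(\mathbf 1_{X_l}-\hat P)/n$ and $a_l=\|v_l\|_{\hat P}$. Then $a_l\le w_l+1/n\le2w$ and $\sum_la_l\le2$, so $\sum_la_l^2\le4w$. Since $\sum_{l=1}^nv_l=0$, the vector $v_S=\sum_{l\in S}v_l$ has norm $a_S\le2w$.

Let $\partial_l$ and $\partial_S$ denote differentiation along $v_l$ and $v_S$. Let $e_j$ be the $j$th elementary symmetric polynomial in $(\partial_l)_{l\in S}$. The $j$th Taylor term is $\frac1{j!}D^jF(\hat P)[\mu-\hat P,\dots,\mu-\hat P]$. Its U-statistic is obtained by substituting the point masses of $j$ distinct candidates for the $j$ copies of $\mu$ and averaging. It equals
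$$\beta_j\,e_jF(\hat P),\qquad \beta_j=\frac{n^j}{|S|(|S|-1)\cdots(|S|-j+1)}.$$
Here $\beta_j\le2^j$, because $j\le d\le n/150^2$.

As formal power series in $t$,
$$\sum_je_jt^j=\prod_{l\in S}(1+t\partial_l)=\exp\Big(t\partial_S+\sum_{l\in S}\sum_{p\ge2}\frac{(-1)^{p-1}}pt^p\partial_l^p\Big).\tag{3}$$
Write each nonzero direction as its norm times a unit vector, and expand the right side. This expresses $t^je_j$ as a combination of $j$-fold derivatives along unit vectors. The absolute values of the coefficients sum to at most $e^\Lambda$, where
$$\Lambda=ta_S+\sum_{l\in S}\sum_{p\ge2}\frac{(ta_l)^p}p .$$
Take $t=\frac12\sqrt{j/w}$. Then $ta_l$ and $ta_S$ are at most $\sqrt{jw}\le\frac12$, so $\Lambda\le\frac12+4wt^2\le2j$.

For unit vectors $u_1,\dots,u_j$, Cauchy's formula gives
$$\partial_{u_1}\cdots\partial_{u_j}F(\hat P)=\mathbb E\Big[\Big(\frac j\rho\Big)^j\bar\zeta_1\cdots\bar\zeta_j\,F\Big(\hat P+\frac\rho j\sum_{h=1}^j\zeta_hu_h\Big)\Big],\tag{4}$$
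where the $\zeta_h$ are independent and uniform on the unit circle. Therefore
$$|\beta_je_jF(\hat P)|\le A\,2^je^{2j}t^{-j}(j/\rho)^j\le A\big(30\sqrt{jw}/\rho\big)^j\le A\,5^{-j}.$$
Summing over $j$ proves the bound. The limit follows by dominated convergence.

For the last claim, choose $j\in\{1,\dots,d\}$ with probability $4\cdot5^{-j}$, and return $0$ with the remaining probability. Give each term in the exponent of (3) an independent Poisson multiplicity, with mean equal to the corresponding summand of $\Lambda$. Return $0$ unless the total degree is $j$. Otherwise, return one sample of the integrand in (4) for the chosen directions, multiplied by the product of the signs of the chosen terms and by $\frac145^j\beta_jt^{-j}e^\Lambda$. By (3) and (4), this variable has the required mean. The preceding estimate bounds its modulus by $A/4$. ∎

Let $\hat\Phi_n=\sum_i\pi_i\mathbf 1_{X_i}$. Let $\bar\Phi_n$ be the average over $l$ of the same object computed from the pool without $X_l$, each reduced pool using its own empirical distribution and degree.

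**Lemma A.2.** *Suppose $\Phi$ is $\delta$-analytic at $\hat P$.*

*(a) We have $|\pi_i/w_i-1|\le\frac18$, and this quantity tends to $0$ uniformly as $w\to0$.*

*(b) We have $|\sum_i\pi_i-1|\le2^{-k}$.*

*(c) If $k\ge1$ and $\Phi$ is also $\delta$-analytic at each leave-one-out empirical distribution, then for all $x$,*
$$|\hat\Phi_n(x)-\bar\Phi_n(x)|\le2^{-k}\,\Phi(\hat P)(x).$$

*Proof.* If $k=0$, then $\pi_i=w_i$. So assume $k\ge1$, which implies $w\le\kappa\delta^2$ and $n\ge10^7$. Lemma A.1 applies with $\rho\in\{\delta/8,\delta\}$ whenever $dw\le2\kappa\delta^2$.

(a) Apply Lemma A.1 to $F=\phi(X_i,\cdot)/\phi(X_i,\hat P)-1$, with $\rho=\delta$ and $A=\frac12$.

(b) Let $q(\mu)=\sum_x\mu(x)T^k_{\hat P}\phi(x,\mu)-1$. Its degree is at most $k+1\le2k$, and $q(\hat P)=0$. By (2), $|q(\mu)|\le\|\mu\|_{\hat P}\,8^{-k}/14\le2^{-k}$ on $\mathbb B_{\hat P}(\delta/8)$. By (1), $U_{[n]}[q]=\sum_i\pi_i-1$. Lemma A.1 gives the claim.

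(c) Fix $l$, and let $P',w',k'$ be the empirical distribution, largest weight, and degree of the pool without $X_l$. Since $P'-\hat P=-\frac n{n-1}v_l$, we have $\|P'-\hat P\|_{\hat P}\le4w\le\delta/4$. Thus $\phi(x,P')/\phi(x,\hat P)\in[\frac12,\frac32]$ for all $x$. It follows that
$$w'\le2w,\qquad k'\ge\lfloor k/2\rfloor,\qquad \mathbb B_{P'}(\delta/8)\subseteq\mathbb B_{\hat P}(\delta/2).$$

Let $p_x=T^k_{\hat P}\phi(x,\cdot)-T^{k'}_{P'}\phi(x,\cdot)$. Using (2) at both centers and $8^{-k'}\le2\cdot2^{-k}$, we obtain on $\mathbb B_{P'}(\delta/8)$
$$|p_x|\le\tfrac122^{-k}\phi(x,\hat P)+\tfrac1{14}8^{-k'}\phi(x,P')\le\tfrac572^{-k}\phi(x,\hat P).$$
Also $\max\{k,k'\}\,w'\le2\kappa\delta^2$. Lemma A.1, applied to the reduced pool, gives for $i\ne l$
$$|U_{[n]\setminus\{l,i\}}[p_x]|\le\tfrac54\cdot\tfrac572^{-k}\phi(x,\hat P)\le2^{-k}\phi(x,\hat P).$$
By (1), $|U_{-l}[\mu(x)p_x(\mu)]|\le2^{-k}\phi(x,\hat P)P'(x)$. Again by (1), the average over $l$ of $U_{-l}[\mu(x)p_x(\mu)]$ is $\hat\Phi_n(x)-\bar\Phi_n(x)$. The average of $P'(x)$ is $\hat P(x)$, which proves (c). ∎

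The next lemma lets us use $M(P)$ in place of $\overline M$.

**Lemma A.3.** *Let $\Phi$ be $\delta$-analytic, $M=M(P)$, and $q=\kappa\delta^2m/M$. For a pool of size $m$,*
$$\Pr\Big(\max_{i\le m}\phi(X_i,\hat P_m)>3M\Big)\le2m^2(3/4)^q .$$

*Proof.* The bound exceeds $1$ if $q<1$. If $q\ge1$, then $m\ge10^7/\delta^2$, so it also exceeds $1$ when $(3/4)^q>\delta/100$. Assume therefore that $q\ge1$ and $(3/4)^q\le\delta/100$.

Put $Q=\Phi(P)$ and, for $0\le t\le m$,
$$\mu_t=P+\frac1m\sum_{i\le t}(\mathbf 1_{X_i}-P)\in\Delta,\qquad R_t(x)=\frac{\phi(x,\mu_t)}{\phi(x,P)}.$$
Call step $t$ *regular* if (i) $Q(R_{t-1}^q)\le(3/2)^q$ and (ii) $\phi(X_t,\mu_{t-1})\le2M$. Let $\mathcal A_t$ be the event that steps $1,\dots,t$ are regular.

Condition on $X_1,\dots,X_{t-1}$ and suppose (i) holds. Write $\psi=\phi(\cdot,\mu_{t-1})$, so that $P(\psi)=Q(R_{t-1})\le\frac32$. Let $G=\{y:\psi(y)\le2M\}$ and
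$$D(y)=\frac{\|\mathbf 1_y-P\|_{\mu_{t-1}}}{m\delta}\le\frac{\psi(y)+3/2}{m\delta}.$$
Then $P(D)\le3/(m\delta)$. On $G$ we have $D\le4M/(m\delta)$, and so $D\le qD\le\frac12$. For $y\notin G$ with $P(y)>0$, we have $R_{t-1}(y)>2$ and $D(y)\le2\psi(y)/(m\delta)$. Consequently,
$$\sum_{y\in G}P(y)D(y)^2\le\frac{12M}{m^2\delta^2},\qquad\sum_{y\notin G}P(y)D(y)\le\frac{2\cdot2^{1-q}(3/2)^q}{m\delta}\le\frac1{25m}.$$

Fix $x$. Let $\ell(y)$ be the derivative of $\log\phi(x,\cdot)$ at $\mu_{t-1}$ along $(\mathbf 1_y-P)/m$. Then $P(\ell)=0$ and $|\ell|\le D/2$. If $X_t=y\in G$, then (2) gives $R_t(x)/R_{t-1}(x)\le1+\ell(y)+D(y)^2$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get
$$\big(R_t(x)/R_{t-1}(x)\big)^q\le1+q\ell(y)+2q^2D(y)^2.$$
Summing against $P$ over $y\in G$ gives at most
$$1+\frac q{50m}+\frac{24\kappa q}m\le e^{q/(10m)}.$$
By induction, $\mathbb E[R_t(x)^q;\mathcal A_t]\le e^{q/10}$ for all $x$ and $t\le m$.

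Average this bound over $x\sim Q$ and apply Markov's inequality. The probability that $\mathcal A_{t-1}$ holds and (i) fails is at most $e^{q/10}(2/3)^q\le(3/4)^q$. Failure of (ii) forces $R_{t-1}(X_t)>2$, so averaging over $x\sim P$ gives the same bound for (ii). Hence $\Pr(\mathcal A_m^c)\le2m(3/4)^q$.

On $\mathcal A_m$ we have $\phi(X_m,\hat P_m)\le\frac32\phi(X_m,\mu_{m-1})\le3M$. Exchangeability and a union bound over the $m$ candidates finish the proof. ∎

#### Proof of Theorem 3.1

Let $H_m=\mathbb E\hat\Phi_m$, and let $k_m$ be the degree used with $m$ candidates. Note that $\mathbb E\bar\Phi_m=H_{m-1}$. Lemma A.2(c) when $k_m\ge1$, and Lemma A.2(a) when $k_m=0$, give
$$\|H_m-H_{m-1}\|_1\le3\,\mathbb E2^{-k_m}.$$
Since $w\le\overline M/m$, Lemma A.2(a), the continuity of $\Phi$, and the law of large numbers give $H_m\to\Phi(P)$. By Lemma A.2(b), $\|\widetilde P_n-H_n\|_1\le\mathbb E2^{-k_n}$. Therefore
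$$\mathrm{TV}(\widetilde P_n,\Phi(P))\le\frac32\sum_{m\ge n}\mathbb E2^{-k_m}.\tag{5}$$
With $q_m=\kappa\delta^2m/M$, Lemma A.3 gives
$$\mathbb E2^{-k_m}\le2\cdot2^{-q_m/3}+2m^2(3/4)^{q_m}\le4m^2e^{-q_m/5}.$$
Summing over $m\ge n$ proves the error bound.

To implement step 4, keep the pool fixed and propose $i$ with probability $w_i$. Applying Lemma A.1 as in the proof of Lemma A.2(a), and taking real parts, gives an unbiased estimate $\xi\in[\frac78,\frac98]$ of $\pi_i/w_i$ from at most one evaluation. Accept with probability $8\xi/9$, and otherwise repeat. The accepted index has law proportional to $\pi_i$, and each round succeeds with probability at least $7/9$. ∎

#### Proof of Theorem 3.2

Let $\eta_m=3\cdot2^{-\kappa m/L}$ and $\epsilon_n=\sum_{m\ge n}\eta_m$. Let $n_0$ be the first $n$ with $\epsilon_n\le\frac14$. These quantities obey the stated bounds.

On every pool of size $m\ge n_0$ we have $2^{-k_m}\le\frac23\eta_m$, and in particular $k_m\ge1$. Since $\Phi(\hat P_m)\le\frac87\hat\Phi_m$, Lemma A.2 gives
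$$(1-\eta_m)\hat\Phi_m\le\bar\Phi_m\le(1+\eta_m)\hat\Phi_m,\qquad\big|\|\hat\Phi_m\|_1-1\big|\le\eta_m.\tag{6}$$

*Part 1.* Take expectations in (6), multiply over $m>n$, and use $H_m\to\Phi(P)$. Including the normalization in step 4, we obtain on the support of $P$
$$\big|\log\big(\widetilde P_n(x)/\Phi(P)(x)\big)\big|\le2\epsilon_n .$$
Thus $\widetilde P_n\ge(1-2\epsilon_n)\Phi(P)$, which is the decomposition. Hoeffding's lemma, applied to the log-likelihood ratio, bounds each KL divergence by $(4\epsilon_n)^2/8$.

*Part 2.* For $n\ge n_0$, let $G_n=e^{-\epsilon_n}\hat\Phi_n$. Put $\bar G_{n_0}=0$, and $\bar G_n=e^{-\epsilon_{n-1}}\bar\Phi_n$ for $n>n_0$. By (6),
$$\bar G_n\le G_n,\qquad1-2\epsilon_n\le\|G_n\|_1<1.$$
At time $n\ge n_0$, if the rule has not yet stopped, it stops and returns $x$ with probability
$$\frac{G_n(x)-\bar G_n(x)}{1-\|\bar G_n\|_1}.$$
These numbers are nonnegative, vanish outside the pool, and sum to at most $1$.

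We claim that $\Pr(N\le n,Y=x\mid\hat P_n)=G_n(x)$, where $Y$ is the output. This holds at $n_0$. Suppose it holds at $n-1$. The candidate $X_n$ is independent of the past, and given $\hat P_n$ it is a uniformly chosen member of the pool. Hence $\Pr(N\le n-1,Y=x\mid\hat P_n)=\bar G_n(x)$. Step $n$ adds $G_n(x)-\bar G_n(x)$, which proves the claim.

It follows that $\Pr(N>n)\le2\epsilon_n$ and that $Y$ has law $\lim_n\mathbb EG_n=\Phi(P)$. Finally, $\mathbb EN\le n_0+\sum_{n\ge n_0}2\epsilon_n=n_0+O(L)$. ∎

### B Proofs for Section 3.2

For a polynomial $p$, let $\|p\|_{(v)}$ be the maximum of $|p|$ over $\{\mu\in\mathcal H:\|\mu\|_1=\cosh v\}$. For $v=0$ this set is $\Delta$. The second inequality below is the Bernstein–Walsh inequality for the simplex (Baran 1988).

**Lemma B.1.** *For $0\le v<u$,*
$$\|p\|_{(v)}\le\|p\|_{(0)}^{1-v/u}\,\|p\|_{(u)}^{v/u},\qquad\|p\|_{(v)}\le e^{v\deg p}\,\|p\|_{(0)}.$$

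*Proof.* Let $\|\mu\|_1=\cosh v>1$ and choose $z_x$ with $z_x^2=\mu(x)$. The identities $\sum z_x^2=1$ and $\sum|z_x|^2=\cosh v$ give $z=\alpha\cosh\frac v2+i\beta\sinh\frac v2$ for real orthonormal vectors $\alpha,\beta$. For $\theta\in\mathbb C$, put
$$\mu_\theta(x)=\big(\alpha_x\cos\tfrac\theta2+\beta_x\sin\tfrac\theta2\big)^2.$$
Then $\mu_\theta\in\mathcal H$, $\|\mu_\theta\|_1=\cosh(\operatorname{Im}\theta)$, and $\mu_{iv}=\mu$. The function $\theta\mapsto p(\mu_\theta)$ is entire and $2\pi$-periodic, so the three-lines theorem gives the first inequality. The second follows by letting $u\to\infty$, since $\|p\|_{(u)}e^{-u\deg p}$ stays bounded. ∎

#### Proof of Theorem 3.3

Assume $C\ge1$ and fix $x$. The $n$th rule returns $x$ with probability $P(x)\phi_n(P)$, where $\phi_n(P)$ is the sum over $i$ of the probability of selecting index $i$ when $X_i$ is set to $x$. This is a polynomial of degree at most $n-1$, and $|\phi_n(\mu)|\le n\|\mu\|_1^{n-1}$.

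Let $g_n=\phi_{n+1}-\phi_n$. By hypothesis, $|P(x)g_n(P)|\le2Ce^{-\gamma n}$ on $\Delta$. Every point of $\Delta$ lies on a segment $(1-t)P'+t\mathbf 1_x$ with $P'(x)=0$. Along it, $h(t)=t\,g_n$ is a polynomial of degree at most $n+1$ with $h(0)=0$. Markov's polynomial inequality gives $\max_{[0,1]}|h'|\le2(n+1)^2\max_{[0,1]}|h|$. Hence
$$\|g_n\|_{(0)}\le4C(n+1)^2e^{-\gamma n},\qquad\|g_n\|_{(u)}\le2(n+1)\cosh^nu .$$

Write $s=s_\gamma$. If $\gamma<\log2$, take $u=\operatorname{artanh}s$. Then $\log\cosh u=su-\gamma$, and in particular $u\ge J(\gamma)$. The first inequality of Lemma B.1 gives, for $v<J(\gamma)$,
$$\|g_n\|_{(v)}\le4C(n+1)^2e^{-n(\gamma-sv)}.$$
If $\gamma\ge\log2$, then $s=1$ and the second inequality gives the same bound.

Therefore $\phi_1+\sum_ng_n$ converges uniformly on $\Omega_v$ for each $v<J(\gamma)$, with a bound depending only on $C,\gamma,v$. The sum is holomorphic. It equals $\phi(x,P)$ when $P(x)>0$, and hence on all of $\Delta$ by continuity. ∎

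#### Proof of Theorem 3.4

Theorem 3.2 shows that (2) implies (3). Truncating the sequential rule at time $n$ shows that (3) implies (1).

Assume (1) and let $v=J(\gamma)/2$. By Theorem 3.3, $|\phi|\le A$ on $\Omega_v$ for a common constant $A$, so $\overline M\le A$. The set $\Omega_v$ contains the open $\ell_1$ ball in $\mathcal H$ of radius $\eta=\cosh v-1$ around each $P\in\Delta$. On this ball, the Schwarz lemma gives
$$|\phi(x,\mu)-\phi(x,P)|\le\frac{2A}\eta\|\mu-P\|_1\le\frac{2A}{a\eta}\|\mu-P\|_P .$$
Thus (2) holds with $\delta=\min\{1,a^2\eta/(4A)\}$. ∎

### C Proofs for Section 3.3

We use two published results, both presented in Klimek (1991). Siciak (1962) showed that if a compact set $K\subset\mathbb C^d$ has a continuous extremal function $V_K$, and $F$ is holomorphic on $\{V_K<V\}$, then for each $v<V$ there are polynomials of degree at most $j$ that approximate $F$ on $K$ within a constant multiple of $e^{-vj}$. Baran (1988) showed that $V_\Delta(\mu)=\operatorname{arccosh}\|\mu\|_1$, so that $\{V_\Delta<V\}=\Omega_V$.

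**Lemma C.1.** *If $\deg p\le j\le N$, then on every sample of size $N$,*
$$|U_{[N]}[p]|\le(N+1)^{|\mathcal X|}\,e^{NI(j/N)}\,\|p\|_{(0)}.$$

*Proof.* Consider the homogeneous polynomial $G(z)=(\sum_xz_x)^Np(z/\sum_xz_x)$. If $\|z\|_1=1$ and $|\sum_xz_x|=1/\cosh u$, Lemma B.1 gives
$$|G(z)|\le\|p\|_{(0)}\,e^{ju}\cosh^{-N}u\le\|p\|_{(0)}\,e^{NI(j/N)}.$$
By continuity, this holds whenever $\|z\|_1=1$.

Let the sample have counts $(N_x)$. The coefficient of $\prod_xz_x^{N_x}$ in $G$ is $U_{[N]}[p]\,N!/\prod_xN_x!$. Apply Cauchy's estimate on the torus $|z_x|=N_x/N$. The claim follows from the method-of-types bound
$$\frac{N!}{\prod_xN_x!}\prod_x(N_x/N)^{N_x}\ge(N+1)^{-|\mathcal X|}.\qquad∎$$

#### Proof of Theorem 3.5

Theorem 3.3 gives $J(\gamma^\star)\le V$. For the reverse inequality, fix $\gamma>0$ and $v$ with $J(\gamma)<v<V$, and write $s=s_\gamma$. Constants in this proof may depend on $\Phi,\gamma,v$.

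By the cited results, there are real polynomials $p_{j,x}$ of degree at most $j-1$ within $Ce^{-vj}$ of $\phi(x,\cdot)$ on $\Delta$. Put
$$f_{j,x}(\mu)=p_{j,x}(\mu)+1-\sum_y\mu(y)p_{j,y}(\mu).$$
Then $\deg f_{j,x}\le j$ and $\sum_x\mu(x)f_{j,x}(\mu)=1$. Moreover, $f_{j,x}$ is within $2Ce^{-vj}$ of $\phi(x,\cdot)$ on $\Delta$.

Let $N=n-1$ and $k=\lfloor sN\rfloor$, and give index $i$ the weight $\frac1nU_{-i}[f_{k,X_i}]$. By (1), these weights sum to $1$, and the expected weight placed on $x$ is $P(x)f_{k,x}(P)$. If they are nonnegative, they define a selection rule with error at most $Ce^{-vk}\le C'e^{-\gamma n}$. It remains to prove nonnegativity for large $n$.

By Lemma B.1, the differences $f_{j,x}-f_{j-1,x}$ decay geometrically on $\Omega_{v/2}$, so the $f_{j,x}$ are uniformly bounded there. By positivity and compactness, $\phi\ge a$ for some $a>0$. Hence $\Omega_{v/2}$ contains every $\mathbb B_P(\rho)$ for some fixed $\rho>0$. Let $j_0=\lfloor\sqrt N\rfloor$. Since $w\le\overline M/n$, Lemma A.1 gives, uniformly over pools,
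$$U_{-i}[f_{j_0,x}]=\phi(x,\hat P_n)+o(1).$$

For $j\le sN$, convexity of $I$ gives $NI(j/N)\le jI(s)/s\le jJ(\gamma)$. Applying Lemma C.1 to each difference $f_{j,x}-f_{j-1,x}$, we obtain
$$|U_{-i}[f_{k,x}-f_{j_0,x}]|\le C''(N+1)^{|\mathcal X|}\sum_{j>j_0}e^{-j(v-J(\gamma))}=o(1).$$
All weights are therefore positive for large $n$, and $\gamma^\star\ge\gamma$. ∎

#### Proof of Proposition 3.6

Let $\mathcal X=\{0,1\}$, $p=P(1)$, $u=Mp$, and $\eta=240\delta\le1$. Define
$$g=1+\frac{\eta^2}{(u-1)^2+\eta^2},\qquad h=\frac{Mg}{4(1+u)},$$
$$\phi(1,P)=1+(1-p)h,\qquad\phi(0,P)=1-ph .$$
On $\Delta$ we have $1\le g\le2$ and $ph\le\frac12$. This defines a positive target with $\overline M\le1+M/2\le M$. Also $\phi(0,P)+\phi(1,P)\ge h$.

Let primes denote values at a point of $\mathbb B_P(\delta)$. Then $h|p'-p|\le\delta$, and so $|u'-u|\le4\delta(1+u)$. Let $d=|u-1-i\eta|$. Since $1+u\le2+d\le3d/\eta$, we get $|u'-u|\le d/20$.

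Each factor $u-1\pm i\eta$ thus changes by a relative amount of at most $1/20$, and $1+u$ by at most $1/60$. Hence $|g'/g-1|\le\frac19$ and $|h'/h-1|\le\frac17$. It follows that $\phi(1,\cdot)$ changes by at most $\frac17(1-p)h+\frac87\delta$, and $\phi(0,\cdot)$ by at most $\frac1{14}+\frac87\delta$. Since $\phi(0,P)\ge\frac12$, the target is $\delta$-analytic.

There is a pole at $p=(1+i\eta)/M$, where $|p|+|1-p|\le1+\eta^2/M$. Thus $V^2\le2\eta^2/M$. Theorem 3.5 and $J(\gamma)\ge\sqrt{\gamma/2}$ give $\gamma^\star\le2V^2\le4\eta^2/M$. ∎

### D Proofs for Section 4

We use the following standard consequence of Cauchy's estimates and Rouché's theorem.

*Uniform implicit function theorem.* Let $G(b,\mu)$ be holomorphic and bounded by $A$ for $|b-b_0|<\eta$ and $\|\mu-P\|_1<\eta$. Suppose that $G(b_0,P)=0$ and $|\partial_bG(b_0,P)|\ge\sigma>0$. For each sufficiently small $\theta>0$ there is $\eta'>0$ such that, for $\|\mu-P\|_1<\eta'$, the equation $G(b,\mu)=0$ has a unique root $b(\mu)$ with $|b(\mu)-b_0|<\theta$, and this root is holomorphic in $\mu$. The threshold for $\theta$ depends only on $(A,\eta,\sigma)$, and $\eta'$ depends only on these and $\theta$. If $G$ is real at real arguments, uniqueness makes $b(\mu)$ real for real $\mu$.

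#### Proof of Theorem 4.1

Let $g=(f')^{-1}$ on $(f'(0+),\infty)$, and let $g=0$ to the left of this interval. The optimality conditions give
$$\phi(x,P)=g\big(r(x)/\lambda-b_0\big),$$
where $b_0$ is the unique real root of $G(b,P)=P\big(g(r/\lambda-b)\big)-1$. This root lies in $[-f'(1),\,1/\lambda-f'(1)]$.

If $f'(0+)=-\infty$, then $g$ is real analytic on $\mathbb R$ with $g,g'>0$. The arguments $r(x)/\lambda-b_0$ lie in a compact interval that depends only on $f$ and $\lambda$. On this interval $g$ and $g'$ are bounded below, and near it $g$ has a bounded holomorphic extension. The uniform implicit function theorem therefore applies at every $P$, with constants depending only on $f$ and $\lambda$. Choose $\theta$ so that $g$ changes by a relative amount of at most $\frac12$. Since $\phi$ is bounded below, $\|\cdot\|_1$ is at most a constant times $\|\cdot\|_P$. This proves part 1.

For part 2, let $p$ be the probability of the response with reward $1$. For $p$ close to $1$, we have $f'(1/p)-1/\lambda\le f'(0+)$. Then $b_0=1/\lambda-f'(1/p)$ is the root, and the density of the other response is zero. This density vanishes on an interval but equals $1$ at $p=0$, so it is not real analytic on $[0,1]$. Theorem 3.3 gives $\gamma^\star=0$. ∎

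#### Proof of Theorem 4.2

Let $\mathcal G=\{P:\mathrm{KL}_B(P)>\varepsilon\}$, and let $\mathrm{Var}_b$ be the variance of $r$ under the tilt of $P$ at $b$. Since $\partial_b\mathrm{KL}_b=b\,\mathrm{Var}_b$, each $P\in\mathcal G$ has a unique $b_0\in(0,B)$ with $\mathrm{KL}_{b_0}(P)=\varepsilon$. Because $\mathrm{Var}_b\le\frac14$, we have $b_0\ge\sqrt{8\varepsilon}$.

Any two tilts with parameters in $[0,B]$ have density ratio at most $e^B$. Hence $\mathrm{Var}_b\le e^B\mathrm{Var}_{b_0}$ for $b\le b_0$, and integration gives $\varepsilon\le\frac12b_0^2e^B\mathrm{Var}_{b_0}$. Therefore
$$\partial_b\mathrm{KL}_b(P)\big|_{b=b_0}\ge2\varepsilon e^{-B}/B .$$

Since $P(e^{b_0r})\in[1,e^B]$, the function $G(b,\mu)=\mathrm{KL}_b(\mu)-\varepsilon$ is holomorphic and bounded near $(b_0,P)$, with radius and bound depending only on $B$. By the uniform implicit function theorem, the constrained optimum is $\delta$-analytic at every point of $\mathcal G$, with $\delta=\delta(\varepsilon,B)$. Its density there lies in $[e^{-B},e^B]$.

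Run TaylorBoN if $\hat P_n\in\mathcal G$. Otherwise select uniformly, and set $\hat\Phi_n=\hat P_n$. Lemma A.2 uses analyticity only at the empirical distribution of the pool and at its leave-one-out versions. The argument for (5) therefore bounds the error by a universal constant times
$$\sum_{m\ge n}\Big(2^{-\kappa\delta^2e^{-B}m}+\Pr(\hat P_m\notin\mathcal G)+m\Pr(\hat P_{m-1}\notin\mathcal G)\Big)$$
for $n\ge2$. Finally, $\mathrm{KL}_B(\hat P_m)$ is a Lipschitz function of the two bounded averages $\hat P_m(e^{Br})$ and $\hat P_m(re^{Br})$. If $\mathrm{KL}_B(P)\ge\varepsilon+\tau$, Hoeffding's inequality gives $\Pr(\hat P_m\notin\mathcal G)\le4e^{-cm}$ with $c=c(B,\tau)>0$. The sum thus decays geometrically in $n$, with constants depending only on $(\varepsilon,B,\tau)$. ∎
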